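\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ro}[1]{\mathring{#1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fL}{\mathfrak{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
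\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\limspec}{lim\,spec}

\title{Spectrum of the Neural Tangent Kernel for Linear-Width\\ Neural Networks on Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic eigenvalue distribution of the Neural Tangent Kernel of a randomly initialized multi-layer network whose widths are proportional to the sample size. The inputs may be any vectors with lengths bounded above and below, and the activation may be any non-constant Lipschitz function. The theorem of Fan and Wang for this regime requires nearly orthogonal inputs, a bounded Gram matrix, and a centered, twice differentiable activation. Without these conditions the answer changes. The backpropagated gradients add their own noise to the spectrum, which is then described by fixed-point equations coupling the forward and backward passes. In particular, the limit spectrum of a ReLU network with at least two hidden layers has unbounded support, even for orthonormal inputs. We also prove that replacing the backpropagation weights by independent copies does not change the asymptotic spectrum.
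\end{abstract}

\section{Introduction}

The \emph{Neural Tangent Kernel (NTK)} of a network is the Gram matrix of the gradients of its predictions with respect to its weights \cite{JGH}. Its eigenvalues are the rates at which gradient flow reduces the components of the training error. The part that comes from the output weights is the \emph{Conjugate Kernel (CK)}. When the widths are proportional to the number of samples $n$, each entry of these matrices is close to its infinite-width limit, but the eigenvalue distributions are not.

Fan and Wang \cite{FW} found the limit spectra of both matrices in this linear-width regime, at every fixed depth. They assume that the input Gram matrix has bounded operator norm and is entrywise within $o(n^{-1/4})$ of the identity, and that the activation is twice differentiable with Gaussian mean zero. This excludes ReLU. It also excludes data with a common mean, well-separated clusters, strong principal components, or dimension much smaller than $n$. They report that on CIFAR-10 their NTK formula deviates from the observed spectrum unless the leading principal components are removed.

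\subsection{Summary of contributions}

We remove these conditions. Theorem \ref{thm:main} gives a deterministic equivalent for the eigenvalue distribution of the NTK, for all inputs with lengths bounded above and below and all non-constant Lipschitz activations. It assumes nothing about inner products, operator norms, or the input dimension.

The theorem also shows that the spectrum is asymptotically unchanged if the backward pass uses independent copies of the weights. This does not follow from entrywise convergence, since the spectrum depends on the joint fluctuations of order $n^{-1/2}$ of all $n^2$ entries.

For nearly orthogonal data with a possible common mean, our equations become scalar (Theorem \ref{thm:scalar}). They reduce to those of \cite{FW} under the assumptions made there. Otherwise the limit can be qualitatively different. The limits in \cite{FW} have compact support, whereas a common mean in the data, which is a rank-one perturbation, makes the support unbounded for every non-affine activation.

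\subsection{Related literature}

The closest work is \cite{FW}, which to our knowledge is still the most general result on the limit spectrum of the multi-layer NTK at linear width. The NTK of one hidden layer with i.i.d.\ inputs was analyzed in \cite{AP} at linear width and in \cite{BP} in a quadratic scaling. Infinite-width kernels on Gaussian mixtures were studied in \cite{Gu}.

More is known for the CK, starting from \cite{PW,LLC}. Resolvent equivalents for several layers appear in \cite{Ch,SCDL}, outliers are described in \cite{WWF}, and a local law for non-separable sample covariance matrices is proved in \cite{FMPW}. These works do not involve the backward pass. In a single layer, it is known that a random bias \cite{ALP,PS} or a large spike \cite{DKLPS,DPCKLL} changes the bulk, and that one can handle it by conditioning on a low-dimensional part of the pre-activations. Our neuron types extend this idea of conditional Gaussian equivalence to both passes of a deep network.

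Gradient independence for a fixed number of inputs is due to Yang \cite{Ya}. Like his result, ours rests on the output weights being centered and independent of the rest. Lemma \ref{lem:fields} is a moment bound for tensor programs in the spirit of \cite{GY}. We also use two standard methods: block linearization \cite{HMS,AP}, and universality through concentration of quadratic forms \cite{BZ,LLC}.

\section{Background}

\subsection{Neural network model and kernel matrices}

We use the network of \cite{FW}, with weights $W_\ell\in\R^{d_\ell\times d_{\ell-1}}$ for $1\le\ell\le L$ and $a\in\R^{d_L}$. On an input $x^0$ its output is $a^\top x^L$, and the forward and backward passes are
\begin{align*}
h^\ell&=W_\ell x^{\ell-1},& x^\ell&=d_\ell^{-1/2}\sigma(h^\ell),\\
z^L&=a,\quad z^{\ell-1}=\tilde W_\ell^\top s^\ell,& s^\ell&=d_\ell^{-1/2}\sigma'(h^\ell)\odot z^\ell.
\end{align*}
Here $\odot$ is the entrywise product and $\tilde W_\ell=W_\ell$. In the \emph{decoupled network}, the $\tilde W_\ell$ are instead independent copies of the $W_\ell$.

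Given inputs $X=X_0=(x_1,\dots,x_n)$, collect the vectors $x^\ell_\alpha$ and $s^\ell_\alpha$ as the columns of $X_\ell$ and $S_\ell$. Put $K_\ell=X_\ell^\top X_\ell$, $B_\ell=S_\ell^\top S_\ell$, and $B_{L+1}=\one\one^\top$. For fixed learning rates $\tau_1,\dots,\tau_{L+1}\ge0$, we study
\begin{equation}\label{eq:K}
K=\sum_{\ell=1}^{L+1}\tau_\ell\,B_\ell\odot K_{\ell-1}=J^\top J .
\end{equation}
The column $J_\alpha=J(x_\alpha)$ has blocks $\sqrt{\tau_{L+1}}\,x_\alpha^L$ and $\sqrt{\tau_\ell}\,s_\alpha^\ell\otimes x_\alpha^{\ell-1}$. The choice $\tau=(1,\dots,1)$ gives the NTK, and $\tau=(0,\dots,0,1)$ gives the CK.

\subsection{Eigenvalue distributions and Stieltjes transforms}

Let $\hat\mu_K$ be the empirical eigenvalue distribution of $K$. We write $\limspec K=\mu$ if $\hat\mu_K\to\mu$ weakly almost surely. A probability measure $\mu$ on $[0,\infty)$ is determined by the values $\int(x+\lambda)^{-1}d\mu(x)$, $\lambda>0$, of its Stieltjes transform. Writing $\tr$ for the normalized trace, we therefore work with
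\[f(K)=\tr(K+\lambda I)^{-1}.\]

\section{Main results}

\subsection{Assumptions}

\begin{assumption}\label{ass}
The depth $L\ge1$ and a constant $C_0$ are fixed, and $n\to\infty$.
\begin{enumerate}[(a)]
\item The entries of $W_1,\dots,W_L,a$ are independent standard Gaussians.
\item The activation $\sigma$ is Lipschitz and not constant.
\item The inputs are deterministic, with $1/C_0\le\|x_\alpha\|\le C_0$.
\item The ratios $\gamma_\ell=n/d_\ell$ lie in $[1/C_0,C_0]$ for $1\le\ell\le L$.
\end{enumerate}
\end{assumption}

We take $\sigma'$ to be any bounded Borel version of the derivative. To state the result, we separate the largest principal components of the data from the rest.

\begin{definition}
A \emph{splitting} is a decomposition $X^\top X=\bar\Sigma_0+\ro\Sigma_0$ into positive semi-definite (PSD) matrices such that $\rank\bar\Sigma_0\le n^{o(1)}$, $\|\ro\Sigma_0\|=o(n)$, and $\ro\Sigma_0$ has positive diagonal entries.
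\end{definition}

A splitting always exists. Let $\ro\Sigma_0$ be $X^\top X$ with its eigenvalues capped at $n/\log n$. Then $\ro\Sigma_0$ dominates a positive multiple of $X^\top X$, and $\rank\bar\Sigma_0\le C_0^2\log n$ because $\Tr X^\top X\le C_0^2n$.

\subsection{Spectrum of the Neural Tangent Kernel}\label{sec:main}

We first carry the splitting through the infinite-width network. Set $\bar\Pi_{L+1}=\one\one^\top$ and $\ro\Pi_{L+1}=0$. In layer $\ell$, take independent centered Gaussian vectors $\bar g,\ro g,\bar b,\ro b\in\R^n$ with covariances $\bar\Sigma_{\ell-1},\ro\Sigma_{\ell-1},\bar\Pi_{\ell+1},\ro\Pi_{\ell+1}$. The sums $g=\bar g+\ro g$ and $b=\bar b+\ro b$ model the forward and backward inputs of one neuron. We call $\omega=(\bar g,\bar b)$ its \emph{type}.

Entry $\alpha$ of $\bar\sigma=\E_{\ro g}\,\sigma(\bar g+\ro g)$ is a smooth function of $\bar g_\alpha$. Let $\bar\sigma',\bar\sigma''$ be the entrywise derivatives. Define, first forward and then backward in $\ell$,
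\begin{align*}
\bar\Sigma_\ell&=\E[\bar\sigma\bar\sigma^\top],&\ro\Sigma_\ell&=\E\Cov(\sigma(g)\mid\bar g),\\
\bar\Pi_\ell&=\E[\bar\sigma'\bar\sigma'^\top]\odot\bar\Pi_{\ell+1},&\ro\Pi_\ell&=\E\Cov(\sigma'(g)\odot b\mid\omega).
\end{align*}
Each $\ro\Sigma_\ell$ has positive diagonal. The linear response of a neuron and the covariance of its residual are the $2n\times2n$ matrices
\[
A_\ell(\omega)=\begin{pmatrix}\diag\bar\sigma'&0\\ \diag(\bar b\odot\bar\sigma'')&\diag\bar\sigma'\end{pmatrix},\qquad
\Phi_\ell(\omega)=\Cov\left[\begin{pmatrix}\sigma(g)\\ \sigma'(g)\odot b\end{pmatrix}-A_\ell\begin{pmatrix}\ro g\\ \ro b\end{pmatrix}\,\middle|\,\omega\right].
\]
We write $[Y]_{pq}$, $p,q\in\{1,2\}$, for the blocks of such a matrix.

Fix $\lambda>0$. The unknowns are PSD $n\times n$ matrices $G,M_\ell,N_\ell,\Gamma_\ell,\Lambda_\ell$. For $1\le\ell\le L$, put
\begin{gather}
Q_\ell=\diag(M_\ell,N_\ell),\qquad
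V_\ell=A_\ell\diag(\Gamma_{\ell-1},\Lambda_{\ell+1})A_\ell^\top+\frac1n\begin{pmatrix}G&G\\G&G\end{pmatrix}\odot\Phi_\ell,\label{eq:QV}\\
\hat Q_\ell=Q_\ell(I+\gamma_\ell V_\ell Q_\ell)^{-1},\qquad
\hat V_\ell=V_\ell(I+\gamma_\ell Q_\ell V_\ell)^{-1}.\label{eq:hat}
\end{gather}
With expectations taken over the type in layer $\ell$, the layers are linked by
\begin{equation}\label{eq:rec}
\begin{aligned}
M_{\ell-1}&=\tau_\ell\bar\Pi_\ell+\E[A_\ell^\top\hat Q_\ell A_\ell]_{11},&\qquad M_L&=\tau_{L+1}\one\one^\top,\\
N_{\ell+1}&=\tau_{\ell+1}\bar\Sigma_\ell+\E[A_\ell^\top\hat Q_\ell A_\ell]_{22}\quad(\ell<L),& N_1&=\tau_1\bar\Sigma_0,\\
\Gamma_\ell&=\E[\hat V_\ell]_{11},\qquad \Lambda_\ell=\E[\hat V_\ell]_{22},&\Lambda_{L+1}&=0 .
\end{aligned}
\end{equation}
The system is closed by
\begin{equation}\label{eq:G}
\Gamma_0=\frac1nG\odot\ro\Sigma_0,\qquad
G^{-1}=\lambda I+M_0\odot\ro\Sigma_0+\sum_{\ell=1}^L\Big(\tau_\ell\ro\Pi_\ell\odot\ro\Sigma_{\ell-1}+\sum_{p,q}\E[\hat Q_\ell\odot\Phi_\ell]_{pq}\Big).
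\end{equation}

\begin{proposition}\label{prop:unique}
For every $n$ and $\lambda>0$, the system \eqref{eq:QV}--\eqref{eq:G} has exactly one PSD solution. There is a probability measure $\mu_n$ on $[0,\infty)$ with $\int(x+\lambda)^{-1}d\mu_n(x)=\tr G(\lambda)$ for all $\lambda>0$.
\end{proposition}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, for any splitting, the L\'evy distance between $\hat\mu_K$ and $\mu_n$ tends to $0$ almost surely. The same holds for the decoupled network, with the same $\mu_n$.
\end{theorem}

The matrices $M_\ell$ and $N_\ell$ are the effective weights with which the fluctuations of $K_\ell$ and $B_\ell$ enter $K$. In the setting of \cite{FW} every $N_\ell$ vanishes, which is why the backward pass contributes only constants there.

\subsection{Nearly orthogonal data with a common mean}

Fix $\theta\in[0,1)$. In this subsection, $\bar\Sigma_\ell,\ro\Sigma_\ell,\bar\Pi_\ell,\ro\Pi_\ell$ are the scalars, and $A_\ell,\Phi_\ell$ the $2\times2$ matrices, obtained above for a single sample with $(\bar\Sigma_0,\ro\Sigma_0)=(\theta,1-\theta)$.

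\begin{theorem}\label{thm:scalar}
Let Assumption \ref{ass} hold, with $n/d_\ell$ converging to a limit that we again call $\gamma_\ell$. Suppose $X^\top X=\theta\one\one^\top+(1-\theta)\rho$, where $\rho$ is PSD, $\|\rho\|$ is bounded, and $\max_{\alpha,\beta}|(\rho-I)_{\alpha\beta}|\to0$. Suppose also that $\limspec X^\top X=\mu_0$.
\begin{enumerate}[(a)]
\item The limit $\mu=\limspec K$ exists. The value $G=\int(x+\lambda)^{-1}d\mu(x)$ is given by the unique nonnegative scalar solution of \eqref{eq:QV}--\eqref{eq:rec}, with the factor $1/n$ omitted, and
\[
G=\int\frac{d\mu_0(x)}{\kappa+M_0x},\quad
\Gamma_0=\int\frac{x\,d\mu_0(x)}{\kappa+M_0x},\quad
\kappa=\lambda+\sum_{\ell=1}^L\big(\tau_\ell\ro\Pi_\ell\ro\Sigma_{\ell-1}+\E\Tr\hat Q_\ell\Phi_\ell\big).
\]
\item Suppose $\tau_L>0$ and $\sigma$ is not affine. If $\theta>0$, or if $L\ge2$ and $\sigma$ has nonzero standard Gaussian mean, then $\mu$ has unbounded support.
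\end{enumerate}
\end{theorem}

Part (b) covers ReLU networks with $L\ge2$ on orthonormal or i.i.d.\ Gaussian inputs. It shows that the formula of \cite{FW} does not extend to these cases. Appendix \ref{app:FW} recovers that formula from part (a).

\section{Conclusion}

We have described the bulk spectrum of the linear-width NTK without structural assumptions on the data. The large principal components give each neuron a random type, and conditionally on the types both passes behave like a linear network with Gaussian noise. Our results concern weak convergence at initialization for a scalar output. They give no rate and do not locate extreme eigenvalues, and we have not tested them numerically.

\begin{thebibliography}{99}\small
\bibitem{ALP} B. Adlam, J. Levinson, J. Pennington. A random matrix perspective on mixtures of nonlinearities in high dimensions. AISTATS, 2022.
\bibitem{AP} B. Adlam, J. Pennington. The neural tangent kernel in high dimensions: triple descent and a multi-scale theory of generalization. ICML, 2020.
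\bibitem{BZ} Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. Statistica Sinica, 2008.
\bibitem{BP} L. Benigni, E. Paquette. Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. arXiv:2508.20036.
\bibitem{Ch} C. Chouard. Deterministic equivalent of the conjugate kernel matrix associated to artificial neural networks. arXiv:2306.05850.
\bibitem{DKLPS} Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. How two-layer neural networks learn, one (giant) step at a time. JMLR, 2024.
\bibitem{DPCKLL} Y. Dandi, L. Pesce, H. Cui, F. Krzakala, Y. M. Lu, B. Loureiro. A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. arXiv:2410.18938.
\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette, Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
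\bibitem{FW} Z. Fan, Z. Wang. Spectra of the Conjugate Kernel and Neural Tangent Kernel for linear-width neural networks. NeurIPS, 2020. arXiv:2005.11879.
\bibitem{GY} E. Golikov, G. Yang. Non-Gaussian tensor programs. NeurIPS, 2022.
\bibitem{Gu} L. Gu, Y. Du, Y. Zhang, D. Xie, S. Pu, R. C. Qiu, Z. Liao. ``Lossless'' compression of deep neural networks: a high-dimensional neural tangent kernel approach. NeurIPS, 2022.
\bibitem{HMS} J. W. Helton, T. Mai, R. Speicher. Applications of realizations (aka linearizations) to free probability. J. Funct. Anal., 2018.
\bibitem{JGH} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LLC} C. Louart, Z. Liao, R. Couillet. A random matrix approach to neural networks. Ann. Appl. Probab., 2018.
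\bibitem{MS} J. Mingo, R. Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.
\bibitem{PW} J. Pennington, P. Worah. Nonlinear random matrix theory for deep learning. NeurIPS, 2017.
\bibitem{PS} V. Piccolo, D. Schr\"oder. Analysis of one-hidden-layer neural networks via the resolvent method. NeurIPS, 2021.
\bibitem{SCDL} D. Schr\"oder, H. Cui, D. Dmitriev, B. Loureiro. Deterministic equivalent and error universality of deep random features learning. ICML, 2023.
\bibitem{WWF} Z. Wang, D. Wu, Z. Fan. Nonlinear spiked covariance matrices and signal propagation in deep neural networks. arXiv:2402.10127.
\bibitem{Ya} G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.
\end{thebibliography}

\appendix

\section{Overview of proofs and preliminary lemmas}

We approximate $\sigma$ by a smooth function and the data by a mixture of finitely many classes. For such data, Appendix \ref{app:GI} compares the network with the decoupled network. Appendix \ref{app:lin} introduces and solves a linear Gaussian model, and Appendix \ref{app:GE} compares the decoupled network with it. Appendix \ref{app:proof} removes the approximations. To do so it identifies $\mu_n$ as the exact limit spectrum of an enlarged data set, so that no stability estimate for the equations is needed uniformly in $n$.

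\textbf{Notation.} We fix $\lambda>0$, and constants $C,c$ may depend on it. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_r}$ for the operator, Frobenius, nuclear and Schatten norms. For random variables, $O(\cdot)$ and $o(\cdot)$ refer to every fixed $L^r$ norm, uniformly over sample and neuron indices, unless stated otherwise. A \emph{smooth activation} is a nonzero element of $C_c^\infty(\R)$.

We use the following standard facts. For PSD $K,K'$ and arbitrary $J,J'$,
\begin{equation}\label{eq:pert}
\begin{gathered}
|f(K)-f(K')|\le Cn^{-1}\min\big(\rank(K-K'),\|K-K'\|_*\big),\\
|f(J^\top J)-f(J'^\top J')|\le Cn^{-1/2}\|J-J'\|_F .
\end{gathered}
\end{equation}
\emph{Schur's bound} says that $\|H\odot Y\|\le\max_\alpha H_{\alpha\alpha}\|Y\|$ for PSD $H$, and likewise in nuclear norm. The \emph{Powers--St\o rmer inequality} $\|H^{1/2}-H'^{1/2}\|_F^2\le\|H-H'\|_*$ couples $N(0,H)$ and $N(0,H')$ with mean squared distance at most $\|H-H'\|_*$. For a function of standard Gaussians, the \emph{Poincar\'e inequality} gives $\|F-\E F\|_{L^r}\le C_r\|\nabla F\|_{L^r}$. Finally, \emph{Gaussian interpolation} says that $\frac{d}{dt}\E F(y)=\frac12\Tr(Z\,\E\nabla^2F(y))$ for $y\sim N(0,H+tZ)$.

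By mollifying and cutting off, choose smooth activations $\sigma_\nu$ with uniformly bounded derivatives, such that $\sigma_\nu\to\sigma$ locally uniformly and $\sigma_\nu'\to\sigma'$ almost everywhere.

\begin{lemma}\label{lem:stab}
For each $\eps>0$ there are $\delta,c,\nu_0>0$ with the following property. Let $X$ satisfy Assumption \ref{ass}, let $\|x_\alpha-x'_\alpha\|\le\delta$ for all but $\eps n$ indices, and let $\nu\ge\nu_0$. Then for large $n$, with probability at least $1-e^{-cn}$, the kernels of $(X,\sigma)$ and $(X',\sigma_\nu)$ satisfy $|f(K)-f(K')|\le C\eps$. This also holds for the decoupled network.
\end{lemma}
\begin{proof}
Let $(h_\nu,h_\nu')$ be centered Gaussian pairs with $\Var h_\nu$ in a compact subset of $(0,\infty)$ and $\E(h_\nu-h_\nu')^2\to0$. Then $\sigma(h_\nu)-\sigma_\nu(h'_\nu)$ and $\sigma'(h_\nu)-\sigma'_\nu(h'_\nu)$ tend to $0$ in $L^2$. Indeed, the marginal densities are eventually dominated by a multiple of one Gaussian density. So we may replace $\sigma_\nu$ by $\sigma$, and then approximate $\sigma'$ by a bounded Lipschitz function.

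Fix $x,x'$ at distance at most $\delta$, and let $D^\ell=\diag\sigma'(h^\ell)$. Given the previous layer, the coordinates of $(h^\ell,h'^\ell)$ are i.i.d.\ Gaussian pairs. Also $\E\sigma(h)^2$ is a positive continuous function of $\Var h>0$. Apply Bernstein's inequality layer by layer. Outside an event of probability $e^{-cn}$, the norms $\|x^\ell\|$ stay in a compact subset of $(0,\infty)$, and $\|x^\ell-x'^\ell\|$ and $n^{-1/2}\|D^\ell-D'^\ell\|_F$ are below any prescribed constant, if $\delta$ is small and $\nu$ is large.

We have $s^\ell=n^{-1/2}\cJ a$, where $\cJ$ is a product of matrices $D^r$ and normalized weight matrices, and is independent of $a$. These factors have bounded norm outside an event of probability $e^{-cn}$. Hence $n^{-1/2}\|\cJ-\cJ'\|_F$ is small, and by Gaussian concentration in $a$ so is $\|s^\ell-s'^\ell\|$. Thus $\|J(x)-J'(x')\|\le\eps$. Take a union bound and apply \eqref{eq:pert}, using the rank bound for the exceptional columns.
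\end{proof}

\begin{definition}
A sequence of data sets is \emph{class-structured} if the samples are partitioned into a fixed number $k$ of classes $I_1,\dots,I_k$, each of size at least $cn$, and $X^\top X=\bar\Sigma_0+\ro\Sigma_0$ with PSD terms such that:
\begin{enumerate}[(i)]
\item $\bar\Sigma_0[\alpha,\beta]$ and $\ro\Sigma_0[\alpha,\alpha]>0$ depend only on the classes of $\alpha,\beta$, and not on $n$;
\item $\|\ro\Sigma_0\|=o(n)$.
\end{enumerate}
We let $\rho$ be the correlation matrix of $\ro\Sigma_0$.
\end{definition}

For such data $\bar\Sigma_\ell$, $\bar\Pi_\ell$, $\omega$ and the diagonals in $A_\ell$ are constant on classes. We identify them with matrices and vectors of size $k$ or $2k$. These do not depend on $n$.

\begin{lemma}\label{lem:series}
For class-structured data, each of $\ro\Sigma_\ell$, $\ro\Pi_\ell$, $\Cov(\sigma'(g)\mid\omega)$ and, blockwise, $\Phi_\ell(\omega)$ has the form $\sum_{p\ge1}\phi_p\odot\rho^{\odot p}$. The $\phi_p$ are PSD matrices of size $k$ or $2k$ that do not depend on $n$, and $\sum_p\Tr\phi_p\le C(1+\|\omega\|^2)$. For $\Phi_\ell$ we have $\phi_1=0$. In particular, all these matrices have operator and Frobenius norms $o(n)$.
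\end{lemma}
\begin{proof}
If $u,v$ are standard Gaussians with correlation $t$, then $\Cov(F(u),H(v))=\sum_{p\ge1}F_pH_pt^p$, in terms of Hermite coefficients. Given $\omega$, the functions applied to $\ro g_\alpha$ depend only on the class of $\alpha$. Series of the stated form are closed under Hadamard products with each other and with class-constant PSD matrices, and under sums and expectations with finite diagonal. The form follows by induction, and the trace bound follows from the diagonal entries.

The residual defining $\Phi_\ell$ is a sum of two uncorrelated terms: functions of $\ro g$ with no linear Hermite component, and $(0,(\sigma'(g)-\bar\sigma')\odot\ro b)$. Both covariances start at $p=2$. Finally, $\|\rho^{\odot p}\|\le\|\rho\|=o(n)$ by Schur's bound, and $\|H\|_F^2\le\|H\|\Tr H$ for PSD $H$.
\end{proof}

\section{Gradient independence}\label{app:GI}

In this section $\sigma$ is smooth, and the entries of $\tilde W_\ell$ have correlation $t\in[0,1]$ with the corresponding entries of $W_\ell$. All bounds are uniform in $t$.

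\subsection{Moment bounds}

Fix finitely many inputs of bounded norm. A \emph{field} is a vector in some hidden layer that is built by a fixed finite sequence of operations from the vectors $W_1x_\alpha$, $a$, and auxiliary standard Gaussian vectors. The operations are:
\begin{itemize}
\item multiplying by a bounded constant, or by $n^{-1/2}W_\ell$, $n^{-1/2}\tilde W_\ell$ or a transpose of these, for $\ell\ge2$;
\item applying coordinatewise, to fields of one layer, a smooth function with polynomially bounded derivatives.
\end{itemize}
For example, $\sqrt n\,x^\ell_\alpha$ and $\sqrt n\,s^\ell_\alpha$ are fields for $\ell\ge1$. A \emph{scalar} is a fixed polynomial in inner products of inputs and in overlaps $n^{-1}\langle p,p'\rangle$ of fields. Let $D$ denote the derivative in all the underlying standard Gaussians.

\begin{lemma}\label{lem:fields}
Let $p$ be a field and $Y$ a scalar.
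\begin{enumerate}[(a)]
\item $p_i=O(1)$, and $\|Dp\|=O(n^\eps)$ for every $\eps>0$.
\item $Y=O(1)$ and $Y-\E Y=O(n^{-1/2})$. If $Y$ is odd in $a$, then $Y=O(n^{-1/2})$.
\item $\E Y$ is a $\frac12$-H\"older function of the Gram matrix of the inputs, uniformly in $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the chain rule, $Dp$ is a finite sum of terms $\cJ\mathcal I$. Here $\cJ$ is a product of normalized weight matrices and of diagonal matrices whose entries are coordinatewise functions of earlier fields. The map $\mathcal I$ is a coordinate projection, or $\delta W_1\mapsto\delta W_1x_\alpha$, or $\delta W\mapsto n^{-1/2}\delta Wp''$ or its transposed version, for an earlier field $p''$.

Assume (a) for the earlier fields. Then $\|\mathcal I\|=O(1)$, and H\"older's inequality for Schatten norms gives $\E\|\cJ\|_{S_r}^r\le C_rn$ for all $r\ge2$. This proves $\|Dp\|=O(n^\eps)$. Since $\sum_i\|\cJ^\top e_i\|^r\le\|\cJ\|_{S_r}^r$ and the neurons of a layer are exchangeable, it also gives $\|\nabla p_i\|=O(1)$. If the last operation is a matrix multiplication, exchangeability gives $\E p_i^2\le Cn^{-1}\E\|p\|^2\le C$, so $p_i=O(1)$ by Poincar\'e. For the other operations this is immediate.

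The gradient of an overlap is a sum of terms $n^{-1}\mathcal I^\top\cJ^\top p'$. Each $\cJ^\top p'$ is a field, so it has norm $O(\sqrt n)$. Poincar\'e now gives (b), as an odd scalar has mean zero.

The derivative of a field along a unit direction in one input is a field with one more input. So $\E Y$ is Lipschitz in the inputs. By rotation invariance we may take the inputs to be the columns of the square root of their Gram matrix, and (c) follows from Powers--St\o rmer.
\end{proof}

Part (a) gives $\|J_\alpha\|=O(1)$ and $\|DJ_\alpha\|=O(n^{-1/2+\eps})$. By \eqref{eq:pert} and Poincar\'e, for any inputs of bounded norm,
\begin{equation}\label{eq:conc}
f(K)-\E f(K)=O(n^{-1/2+\eps}).
\end{equation}

\subsection{Interpolation}

\begin{proposition}\label{prop:GI}
For a smooth activation and class-structured data, the values of $\E f(K)$ at $t=1$ and $t=0$ differ by $o(1)$.
\end{proposition}
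\begin{proof}
Let $P$ be the projection that subtracts the mean in each class. Put
\[F=n^{-1}\log\det(PKP+\lambda I),\qquad R=P(PKP+\lambda I)^{-1}P.\]
We have $\partial_\lambda F=f(K)+O(1/n)$ and $|\partial_\lambda^2F|\le\lambda^{-2}$. So it is enough to show, for every $\lambda$, that $\frac d{dt}\E F\to0$ uniformly in $t$. By Gaussian interpolation, this derivative is the sum over $2\le\ell\le L$ of $\E\operatorname{div}_{W_\ell}\nabla_{\tilde W_\ell}F$.

Fix $\ell$, and abbreviate $x_\alpha=x_\alpha^{\ell-1}$ and $s_\alpha=s_\alpha^\ell$. The matrices $W=W_\ell$ and $\tilde W=\tilde W_\ell$ enter $J_\alpha$ only through $h_\alpha=Wx_\alpha$ and $z_\alpha=\tilde W^\top s_\alpha$. Using total derivatives, define
\[
p_{\beta\delta}=\sqrt n\Big(\frac{\partial J_\beta}{\partial z_\beta}\Big)^{\!\top}J_\delta,\quad
Y_{\alpha\beta}=\sqrt n\,\frac{\partial J_\alpha}{\partial h_\alpha}s_\beta,\quad
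T'_\alpha[\beta,\delta]=\langle x_\alpha,p_{\beta\delta}\rangle,\quad
T_\alpha[\beta,\gamma]=\langle Y_{\alpha\beta},J_\gamma\rangle .
\]
The vector $\sqrt n\,p_{\beta\delta}$ is a combination of fields with scalar coefficients, and it is linear in $a$. The entries of $T_\alpha$ and $T'_\alpha$ are scalars that are odd in $a$, so they are $O(n^{-1/2})$.

We have $\nabla_{\tilde W}F=2n^{-3/2}\sum_{\beta,\delta}R_{\beta\delta}s_\beta p_{\beta\delta}^\top$. Moving $W$ in the direction $s_\beta p_{\beta\delta}^\top$ moves $J_\alpha$ in the direction $n^{-1/2}T'_\alpha[\beta,\delta]Y_{\alpha\beta}$. Since $dR=-R\,dK\,R$, we get $\frac12\operatorname{div}_W\nabla_{\tilde W}F=E_1-E_2-E_3$, where
\begin{gather*}
E_1=n^{-3/2}\sum_{\beta,\delta}R_{\beta\delta}\operatorname{div}_W(s_\beta p_{\beta\delta}^\top),\\
E_2=n^{-2}\sum_{\alpha,\beta}R_{\alpha\beta}\,(T_\alpha RT_\alpha'^\top)_{\beta\beta},\qquad
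E_3=n^{-2}\sum_{\alpha,\beta}(T'_\alpha R)_{\beta\alpha}(T_\alpha R)_{\beta\beta}.
\end{gather*}

\textbf{Bound for $E_1$.} The divergence equals
\[
\langle x_\beta,p_{\beta\delta}\rangle\Tr\frac{\partial s_\beta}{\partial h_\beta}+\sum_{\mu\in\{\beta,\delta\}}x_\mu^\top\frac{\partial p_{\beta\delta}}{\partial h_\mu}s_\beta .
\]
For an auxiliary Gaussian vector $\zeta$, the quantity $n^{-1/2}\zeta^\top(\partial s_\beta/\partial h_\beta)\zeta$ is an odd scalar. Averaging over $\zeta$ shows that the trace is $O(1)$. Each term in the sum over $\mu$ is $n^{-1/2}$ times a scalar. So the divergence is $O(n^{-1/2})$, and $\|R\|_F\le C\sqrt n$ gives $E_1=O(n^{-1/2})$.

\textbf{Bound for $E_2$.} The rows of $T_\alpha$ and $T'_\alpha$ have norm $O(1)$. Hence $(T_\alpha RT_\alpha'^\top)_{\beta\beta}=O(1)$, and Cauchy--Schwarz gives $E_2=O(n^{-1/2})$.

\textbf{Bound for $E_3$.} Let $u'_\alpha=T'_\alpha Re_\alpha$, and let $u_\alpha$ be the diagonal of $T_\alpha R$. Both vectors have norm $O(\sqrt n)$. Since $R=PR$,
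\[
|E_3|\le Cn^{-2}\sum_\alpha\Big(\|u'_\alpha\|\,\|(I-P)u_\alpha\|+\|PT'_\alpha P\|\,\|u_\alpha\|\Big).
\]
It remains to prove
\begin{equation}\label{eq:two}
\|(I-P)u_\alpha\|=O(n^\eps),\qquad n^{-1}\sum_\alpha\E\|PT'_\alpha P\|_{S_4}^4=o(n^2).
\end{equation}

The sum of $u_\alpha$ over a class is $\sum_{\beta\in I_c}\langle Y_{\alpha\beta},JRe_\beta\rangle$. It is odd in $a$, so it has mean zero. With $Z=JP$ we have $JR=Z(Z^\top Z+\lambda I)^{-1}$, which is a block of a resolvent of $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$ at $i\sqrt\lambda$. Hence $JR$ is bounded in operator norm and is Lipschitz in $J$ for the Frobenius norm. Lemma \ref{lem:fields} gives $\|Y_{\alpha\beta}\|=O(1)$ and $\|DY_{\alpha\beta}\|+\|DJ_\beta\|=O(n^{-1/2+\eps})$. So the class sum has gradient $O(n^{1/2+\eps})$, and by Poincar\'e it is $O(n^{1/2+\eps})$. As $|I_c|\ge cn$, the first bound in \eqref{eq:two} follows.

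Given the weight matrices, $T'_\alpha$ is a centered Gaussian matrix, being linear in $a$. The quantity
\[\chi_\alpha(\beta\delta,\beta'\delta')=n\,\E_a\big[T'_\alpha[\beta,\delta]\,T'_\alpha[\beta',\delta']\big]\]
is a scalar in five inputs. Let $\ro\chi_\alpha$ be the result of applying $P$ in each of its four slots. By Wick's formula, $\E_a\|PT'_\alpha P\|_{S_4}^4$ equals $n^{-2}$ times the sum over $\beta,\beta',\delta,\delta'$ of
\[
\ro\chi_\alpha(\beta\delta,\beta'\delta)\ro\chi_\alpha(\beta\delta',\beta'\delta')
+\ro\chi_\alpha(\beta\delta,\beta\delta')\ro\chi_\alpha(\beta'\delta,\beta'\delta')
+\ro\chi_\alpha(\beta\delta,\beta'\delta')\ro\chi_\alpha(\beta'\delta,\beta\delta').
\]
Choose $\alpha,\beta,\beta',\delta,\delta'$ independently and uniformly. It suffices to show that each factor tends to $0$ in $L^2$.

Each factor has a slot whose index $\mu$ appears in no other slot. Applying $P$ in a slot subtracts the average over a fresh index from the same class. So the factor is a signed sum of eight averaged differences of values of $\chi_\alpha$, in which $\mu$ is exchanged for a fresh index $\mu^*$ of its class. The two Gram matrices differ only by entries $\ro\Sigma_0[\mu,\iota]-\ro\Sigma_0[\mu^*,\iota]$, where $\iota$ is uniform and independent of $(\mu,\mu^*)$. These entries have mean square at most $4n^{-2}\|\ro\Sigma_0\|_F^2\to0$. By Lemma \ref{lem:fields}(b) and (c), each difference tends to $0$ in $L^2$.
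\end{proof}

\section{Analysis of a linear model}\label{app:lin}

\subsection{Definition and block matrix}

A \emph{linear model} $\fL$ on $n$ samples in $k$ classes consists of a PSD $n\times n$ matrix $\Theta$ and, for each layer, the following objects:
\begin{itemize}
\item a PSD matrix $Q^0_\ell=\diag(M^0_\ell,N^0_\ell)$ of size $2k$, and a Gaussian law for the type $\omega$;
\item a matrix $A_\ell(\omega)=\left(\begin{smallmatrix}D&0\\D'&D\end{smallmatrix}\right)$, with $D,D'$ diagonal of size $k$ and $D$ bounded;
\item a PSD matrix $\Psi_\ell(\omega)$ of size $2n$.
\end{itemize}
We require $A_\ell$ and $\Psi_\ell$ to be continuous with polynomial growth.

Each neuron $j$ of layer $\ell$ independently receives a type $\omega_j$, standard Gaussian vectors $w_j,\tilde w_j$, and a noise vector $\xi_j\sim N(0,\Psi_\ell(\omega_j))$. Write $A_j=A_\ell(\omega_j)$. The rows $\ro x_j$ of $\sqrt{d_\ell}\,\ro X_\ell$ and $\ro s_j$ of $\sqrt{d_\ell}\,\ro S_\ell$ are defined by
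\begin{equation}\label{eq:lin}
(\ro x_j,\ro s_j)=A_j\big(\ro X_{\ell-1}^\top w_j,\ \ro S_{\ell+1}^\top\tilde w_j\big)+\xi_j,
\end{equation}
where the first argument is read as $0$ if $\ell=1$, and the second if $\ell=L$. With $\ro K_\ell=\ro X_\ell^\top\ro X_\ell$ and $\ro B_\ell=\ro S_\ell^\top\ro S_\ell$, set
\begin{equation}\label{eq:Klin}
K^\circ=\Theta+\sum_{\ell=1}^L\big(M^0_\ell\odot\ro K_\ell+N^0_\ell\odot\ro B_\ell\big),\qquad F(\fL)=\E f(K^\circ).
\end{equation}
The \emph{blow-up} $\fL^{(m)}$ replaces each sample by $m$ samples of the same class, multiplies the widths by $m$, and tensors $\Theta$ and the blocks of $\Psi_\ell$ with $I_m$.

The model $\fL(X)$ of class-structured data uses the types and matrices $A_\ell$ of Section \ref{sec:main}, together with
\begin{equation}\label{eq:LX}
\begin{gathered}
M_\ell^0=\tau_{\ell+1}\bar\Pi_{\ell+1},\qquad N_\ell^0=\tau_\ell\bar\Sigma_{\ell-1},\qquad
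\Theta=\tau_1\bar\Pi_1\odot\ro\Sigma_0+\sum_{\ell=1}^L\tau_\ell\ro\Pi_\ell\odot\ro\Sigma_{\ell-1},\\
\Psi_1=\Phi_1+A_1\diag(\ro\Sigma_0,0)A_1^\top,\qquad \Psi_\ell=\Phi_\ell\quad(\ell\ge2).
\end{gathered}
\end{equation}

For $q\in\R^n$ and $y\in\R^{2n}$, let $y[q]\in\R^{2k}$ list the sums $\sum_{\alpha\in I_c}y_\alpha q_\alpha$ for both halves of $y$. Put $\psi_j=(u_j,v_j)=d_\ell^{-1/2}(\ro x_j,\ro s_j)[q]$. Then \eqref{eq:lin} reads
\[
\psi_j=d_\ell^{-1/2}\Big(\xi_j[q]+A_j\Big(\sum_{i\in\text{layer }\ell-1}w_{ji}u_i,\sum_{i\in\text{layer }\ell+1}\tilde w_{ji}v_i\Big)\Big).
\]
Write this as $\psi=\cZ q+\cN\psi$, and let $\cG=(\cZ,\cN)$, with row blocks $\cG_j$. The triangular form of $A_j$ gives $\cN^{2L}=0$. Let $\cQ$ be block diagonal, with one block $Q_\ell^0$ for each neuron. Then $q^\top K^\circ q=q^\top\Theta q+\psi^\top\cQ\psi$.

For $0\le\eta\le\lambda$, define, in coordinates $(q,\psi,\pi)$,
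\[
\cH_\eta=\begin{pmatrix}\lambda I+\Theta&0&-\cZ^\top\\0&\cQ+\eta I&I-\cN^\top\\-\cZ&I-\cN&-\eta I\end{pmatrix},\qquad
\Omega_\eta=(I-\cN)^{-\top}(\cQ+\eta I)(I-\cN)^{-1}.
\]
Taking a Schur complement gives
\begin{equation}\label{eq:feta}
f_\eta:=\tr[\cH_\eta^{-1}]_{qq}=f\big(\Theta+\cZ^\top\Omega_\eta(I+\eta\Omega_\eta)^{-1}\cZ\big),\qquad f_0=f(K^\circ).
\end{equation}
The same computation bounds $\|\cH_0^{-1}\|$ by a polynomial in $\|\cG\|$. For $\eta>0$ we have $\|\cH_\eta^{-1}\|\le1/\eta$, because negating the last block row gives a matrix with symmetric part at least $\eta I$. The $(q,\psi)$ diagonal block of $\cH_\eta^{-1}$ is PSD and the $\pi$ block is negative semi-definite. By continuity this also holds at $\eta=0$.

\subsection{Unique solution of the fixed-point equations}

Let $\cC_\omega(G)$ be the $2k\times2k$ matrix of class-block sums of $n^{-1}\left(\begin{smallmatrix}G&G\\G&G\end{smallmatrix}\right)\odot\Psi_\ell(\omega)$. The \emph{system of $\fL$} consists of \eqref{eq:hat}, of \eqref{eq:rec} with constant terms $M_\ell^0,N_\ell^0$ and without $M_0$, and of
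\begin{equation}\label{eq:sys}
\begin{gathered}
Q_\ell=\diag(M_\ell,N_\ell),\qquad V_\ell=A_\ell\diag(\Gamma_{\ell-1},\Lambda_{\ell+1})A_\ell^\top+\cC_\omega(G),\qquad \Gamma_0=0,\\
G^{-1}=\lambda I+\Theta+\sum_{\ell,p,q}\E[\hat Q_\ell\odot\Psi_\ell]_{pq}.
\end{gathered}
\end{equation}
For \eqref{eq:LX} with each sample in its own class, this is \eqref{eq:QV}--\eqref{eq:G} after substituting for $M_0$ and $\Gamma_0$.

\begin{lemma}\label{lem:unique}
The system of $\fL$ has at most one PSD solution.
\end{lemma}
\begin{proof}
We treat the unknowns in the order
\begin{equation}\label{eq:order}
G;\quad N_1,\dots,N_L;\quad M_L,\dots,M_1;\quad\Gamma_1,\dots,\Gamma_L;\quad\Lambda_L,\dots,\Lambda_1 .
\end{equation}
We have $G\succ0$, $\ker\hat Q=\ker Q$ and $\ker\hat V=\ker V$. Also $\ker\cC_\omega(G)$ does not depend on $G\succ0$, since $\cC_\omega$ preserves the PSD order. As $A_\ell$ is triangular, the kernel of each unknown is determined by the kernels of the preceding ones. So for two solutions there is a least $t\ge1$ such that
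\[(M_\ell,N_\ell)\preceq t(M'_\ell,N'_\ell),\qquad (G',\Gamma'_\ell,\Lambda'_\ell)\preceq t(G,\Gamma_\ell,\Lambda_\ell)\qquad\text{for all }\ell.\]
Suppose $t>1$. Call one of these inequalities $Y_1\preceq tY_2$ \emph{slack} if it holds with a smaller factor. This is the case if $v^\top(tY_2-Y_1)v=0$ implies $v^\top Y_2v=0$. We show that all of them are slack.

In each layer $Q\preceq tQ'$ and $V'\preceq tV$. The matrix $\hat Q$ is decreasing in $V$, and
\[u^\top\hat Qu=\min\{r^\top Qr+\gamma w^\top Vw:\ r+\gamma Vw=u\}.\]
Replace $V$ by $V'/t$, and insert $r=(I+\gamma V'Q')^{-1}u$ and $w=tQ'r$. This gives
\begin{equation}\label{eq:slack}
u^\top(t\hat Q'-\hat Q)u\ge r^\top(tQ'-Q)r\ge0,\qquad\hat Q'u=Q'r.
\end{equation}
In particular $G^{-1}\preceq tG'^{-1}-(t-1)\lambda I$, so $G$ is slack.

The matrices $N_1$ and $M_L$ are the same in both solutions, so they are slack. Suppose $N_\ell$ is slack and $v^\top(tN'_{\ell+1}-N_{\ell+1})v=0$. Then $N^0_{\ell+1}v=0$, and \eqref{eq:slack} with $u=A_\ell(0,v)=(0,Dv)$ gives $N'_\ell r_2=0$ almost surely. Hence $u^\top\hat Q'u=u^\top Q'r=0$, and $N_{\ell+1}$ is slack. If both $M_\ell$ and $N_\ell$ are slack, the same argument gives $Q'r=0$, so $M_{\ell-1}$ is slack.

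Exchanging roles in \eqref{eq:slack} gives $u^\top(t\hat V-\hat V')u\ge r^\top(tV-V')r$, now with $\hat Vu=Vr$. Suppose $\Gamma_{\ell-1}$ is slack and the left side vanishes for $u=(v,0)$. Since $G$ is slack, we get $Vr=A_\ell\diag(0,\Lambda_{\ell+1})A_\ell^\top r$, whose first half is zero. So $u^\top\hat Vu=0$, and $\Gamma_\ell$ is slack. If $\Lambda_{\ell+1}$ is slack as well, the same argument with $u=(0,v)$ gives $Vr=0$, so $\Lambda_\ell$ is slack.

This contradicts the minimality of $t$. Thus $t=1$, and by symmetry the solutions agree.
\end{proof}

The inequalities $G\preceq I/\lambda$, $\hat Q\preceq Q$ and $\hat V\preceq V$ bound the unknowns one after another in the order \eqref{eq:order}. By compactness, dominated convergence and uniqueness, the solution at fixed $n$ is therefore continuous under pointwise, polynomially dominated convergence of the coefficients.

\begin{lemma}\label{lem:limit}
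The system of a fixed linear model $\fL$ has a PSD solution, and $F(\fL^{(m)})\to\tr G$ as $m\to\infty$.
\end{lemma}
\begin{proof}
Draw the types in each layer from an infinite i.i.d.\ sequence and condition on them. Almost surely $\max_j\|\omega_j\|\le\log m$ for large $m$. Write $\cH_0=\E\cH_0+\cW$ and $\cR=\cH_0^{-1}$. Gaussian integration by parts gives
\[I=\E\big[(\E\cH_0-\cS(\cR))\cR\big],\qquad \cS(Y)=\E[\cW Y\cW]\ \text{ for fixed }Y.\]
The matrix $\cG$ is a sum of boundedly many terms $m^{-1/2}P_1ZP_2$, where $Z$ is a standard Gaussian matrix and $P_1,P_2$ have norms at most a power of $\log m$. So each moment of $\|\cR\|$ is at most a power of $\log m$.

Since $\E[ZYZ]=Y^\top$, the blocks of $\cS(\cR)$ between $(q,\psi)$ and $\pi$ have norm $O(m^{-3/4})$. Since $\E[Z^\top YZ]=(\Tr Y)I$, the remaining part $\cS_0(\cR)$ depends on $\cR$ through boundedly many normalized traces. By Poincar\'e these fluctuate by $O(m^{-3/4})$. Hence
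\begin{equation}\label{eq:mde}
\big\|(\E\cH_0-\cS_0(\E\cR))\,\E\cR-I\big\|\le Cm^{-1/2}.
\end{equation}

Define PSD matrices $\hat Q_j=-\E\cR_{\pi_j\pi_j}$ and $\hat V_j=\gamma_\ell^{-1}\E\cR_{\psi_j\psi_j}$. Define $M_\ell,N_\ell,\Gamma_\ell,\Lambda_\ell,G$ from them by the system, with layer averages in place of expectations. By independence of $\xi_j,w_j,\tilde w_j$, the matrix $\E\cH_0-\cS_0(\E\cR)$ is block diagonal. Its $q$ block is $G^{-1}\otimes I_m$, and its $(\psi_j,\pi_j)$ block is
\[\begin{pmatrix}Q_\ell&I\\I&-\gamma_\ell V_j\end{pmatrix}.\]
Here $V_j$ is given by \eqref{eq:sys} for $\fL^{(m)}$, at the type $\omega_j$ and with $\E\cR_{qq}$ in place of $G$.

The inverse of this block has norm at most a power of $\log m$. Its diagonal blocks are $\gamma_\ell V_j(I+\gamma_\ell Q_\ell V_j)^{-1}$ and $-Q_\ell(I+\gamma_\ell V_jQ_\ell)^{-1}$. So \eqref{eq:mde} shows that $\E\cR_{qq}=G\otimes I_m$ and that \eqref{eq:hat} holds for every neuron, both up to $Cm^{-1/3}$ in norm. The unknowns stay bounded, by the argument preceding the lemma. By the law of large numbers, uniformly on compact sets, every limit point solves the system. Lemma \ref{lem:unique} identifies the limit, and we conclude by averaging over the types.
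\end{proof}

\subsection{Comparison of linear models}

Now let $n\to\infty$, keeping $k$, $Q^0_\ell$, $A_\ell$ and the laws of the types fixed. Fix also coefficient sequences $(\phi_p)$ for $\Theta$ and each $\Psi_\ell$, as in Lemma \ref{lem:series}. Let $H=(H_p)_{p\ge1}$ be PSD $n\times n$ matrices with diagonal entries at most $1$. Let $\fL[H]$ be the model in which $\Theta$ and $\Psi_\ell$ are the series $\sum_p\phi_p\odot H_p$. For example, $\fL(X)=\fL[(\rho^{\odot p})_p]$.

\begin{lemma}\label{lem:compare}
\begin{enumerate}[(a)]
\item Suppose that for each $p$, either $\|H_p-H_p'\|_*=o(n)$, or $H_p-H_p'$ is PSD with rank $o(n)$. Then $F(\fL[H])-F(\fL[H'])\to0$.
\item For any sequence $m=m_n$, we have $F(\fL[H])-F(\fL[H]^{(m)})\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In \eqref{eq:lin}, $(\omega_j,w_j)$ is independent of $\ro X_{\ell-1}$, the vector $\tilde w_j$ is independent of $\ro S_{\ell+1}$, and $D$ is bounded. By linearity and induction, changing each $\xi_j$ by at most $\eps n$ in mean square changes $\ro X_\ell$ and $\ro S_\ell$ by at most $C\eps n$ in mean squared Frobenius norm. By \eqref{eq:pert}, we may therefore keep only finitely many $p$, at an arbitrarily small cost that is uniform in $n$ and $m$.

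Write $\phi_p(\omega)=\sum_{i=1}^{2k}\varphi_{pi}\varphi_{pi}^\top$. We can realize the noise as $\xi_j=\sum_{p,i}\varphi_{pi}(\omega_j)\odot(y_{jpi},y_{jpi})$, with independent $y_{jpi}\sim N(0,H_p)$. Then $K^\circ$ is a fixed polynomial in normalized standard Gaussian matrices, diagonal matrices of functions of the types, class projections, and the $H_p^{1/2}$.

For (a), couple the vectors $y_{jpi}$ of the two models. In the first case Powers--St\o rmer makes them $o(n)$ apart in mean square. In the second case the matrices with these rows differ by rank $o(n)$, and hence so do the kernels. Now apply \eqref{eq:pert}.

For (b), truncate the eigenvalues of $H_p$ and the functions of the types at a large constant. This changes $K^\circ$ by a rank that is an arbitrarily small fraction of its size in expectation. All non-Gaussian factors are then bounded, so $\|K^\circ\|\le C$ with exponentially high probability and $\|K^\circ\|=O(1)$. It is thus enough to compare moments. By the genus expansion of Wick's formula (see \cite{MS}), each conditional moment given the types is, up to $O(1/n)$, a fixed polynomial in the ratios $\gamma_\ell^{\pm1/2}$ and in normalized traces of products of the non-Gaussian factors. Traces on the sample side are unchanged by blow-up. Traces on the neuron side have the same limits in both models, by the law of large numbers.
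\end{proof}

\section{Gaussian equivalence for the decoupled network}\label{app:GE}

\begin{proposition}\label{prop:GE}
For a smooth activation and class-structured data, the decoupled network satisfies $\E f(K)-F(\fL(X))\to0$.
\end{proposition}

We first rewrite the network in the form \eqref{eq:lin}, with non-Gaussian noise. We then replace the noise in the reverse of the order in which it was generated.

\subsection{The split network}

Give each neuron a type $\omega_j$ and vectors $w_j,\tilde w_j$, as in $\fL(X)$. Start from $\ro X_0=\ro\Sigma_0^{1/2}$ and $\ro S_{L+1}=0$, and put
\[\ro g_j=\ro X_{\ell-1}^\top w_j,\quad \ro b_j=\ro S_{\ell+1}^\top\tilde w_j,\quad g_j=\bar g_j+\ro g_j,\quad b_j=\bar b_j+\ro b_j .\]
Let $\bar\sigma_j,\bar\sigma'_j$ be the functions of Section \ref{sec:main}, evaluated at $\bar g_j$. Define $\sqrt{d_\ell}\,\bar X_\ell$ and $\sqrt{d_\ell}\,\bar S_\ell$ to have rows $\bar\sigma_j$ and $\bar\sigma_j'\odot\bar b_j$. Define $\sqrt{d_\ell}\,\ro X_\ell$ and $\sqrt{d_\ell}\,\ro S_\ell$ to have rows $\sigma(g_j)-\bar\sigma_j$ and $\sigma'(g_j)\odot b_j-\bar\sigma'_j\odot\bar b_j$.

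With $e_j=\sigma'(g_j)-\bar\sigma'_j$, these rows satisfy \eqref{eq:lin} for the noise $\xi_j=\xi_j^{\rm f}+(0,\zeta_j)$, where
\[
\xi_j^{\rm f}=\big(\sigma(g_j)-\bar\sigma_j,\ \bar b_j\odot e_j\big)-\one_{\{\ell>1\}}A_j(\ro g_j,0),\qquad\zeta_j=e_j\odot\ro b_j .
\]
Let $K^{\rm split}$ be the resulting matrix \eqref{eq:Klin}.

\begin{lemma}\label{lem:split}
\begin{enumerate}[(a)]
\item Let $\varphi$ be smooth with polynomially bounded derivatives. The layer average of $\varphi(\omega_j,\ro g_{j\alpha},\ro g_{j\beta},\ro b_{j\alpha},\ro b_{j\beta})$ is within $O(n^{-1/2})$ of its mean under the law of Section \ref{sec:main}. In particular, $\ro K_\ell-\ro\Sigma_\ell$ and $\ro B_\ell-\ro\Pi_\ell$ have entries $O(n^{-1/2})$, and $\|\ro K_\ell\|+\|\ro B_\ell\|=o(n)$.
\item $\E f(K)-\E f(K^{\rm split})\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) First suppose $\varphi$ does not involve $\bar b_j,\ro b_j$, and induct upward. Given $\ro X_{\ell-1}$ the summands are i.i.d., so their average is within $O(n^{-1/2})$ of the conditional mean. By Gaussian interpolation, replacing $\ro K_{\ell-1}$ by $\ro\Sigma_{\ell-1}$ in that mean costs $O(n^{-1/2})$. For general $\varphi$, induct downward. Average over $(\bar b_j,\tilde w_j)$ conditionally on the forward pass and $\ro S_{\ell+1}$, and replace $\ro B_{\ell+1}$ by $\ro\Pi_{\ell+1}$. What remains is an average of the first kind. The norm bounds follow from Lemma \ref{lem:series}.

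(b) We couple the two networks so that, in probability,
\begin{equation}\label{eq:couple}
n^{-1}\|K_\ell-\bar\Sigma_\ell-\ro K_\ell\|_*\to0,\qquad n^{-1}\|B_\ell-\bar\Pi_\ell-\ro B_\ell\|_*\to0 .
\end{equation}
Given the lower layers, the forward inputs of the neurons in layer $\ell$ are i.i.d.\ centered Gaussians. Their covariance is $K_{\ell-1}$ in one network and $\bar\Sigma_{\ell-1}+\ro K_{\ell-1}$ in the other. By induction and Powers--St\o rmer, we can couple them so that $n^{-1}\|X_\ell-\bar X_\ell-\ro X_\ell\|_F^2\to0$ in probability. The matrices $\bar X_\ell^\top\bar X_\ell-\bar\Sigma_\ell$ and $\bar X_\ell^\top\ro X_\ell$ have rank at most $k$ and entries $O(n^{-1/2})$. Their nuclear norms are thus $O(\sqrt n)$, which proves the first claim.

Next condition on both forward passes and induct downward. The backward inputs have covariances $B_{\ell+1}$ and $\bar\Pi_{\ell+1}+\ro B_{\ell+1}$. This is where decoupling is used. The diagonal of $B_{\ell+1}$ is bounded with high probability, by the norm bounds on the weights, and $\sigma'$ is bounded and Lipschitz. So the same coupling gives $n^{-1}\|S_\ell-\bar S_\ell-\ro S_\ell\|_F^2\to0$ in probability, and the second claim follows.

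By \eqref{eq:couple} and Schur's bound, we may replace each $B_\ell\odot K_{\ell-1}$ in \eqref{eq:K} by $(\bar\Pi_\ell+\ro B_\ell)\odot(\bar\Sigma_{\ell-1}+\ro K_{\ell-1})$. The term $\bar\Pi_\ell\odot\bar\Sigma_{\ell-1}$ has rank at most $k$. By (a),
\[
\|\ro B_\ell\odot\ro K_{\ell-1}-\ro\Pi_\ell\odot\ro\Sigma_{\ell-1}\|_F=O\big(1+n^{-1/2}\|\ro\Pi_\ell\|_F+n^{-1/2}\|\ro\Sigma_{\ell-1}\|_F\big)=o(\sqrt n).
\]
After these changes the matrix is $K^{\rm split}$, and \eqref{eq:pert} applies.
\end{proof}

We next claim that $\E|f_\eta-f_0|\le C\sqrt\eta$, both for the split network and for $\fL(X)$. Replacing $\Omega_0$ by $\Omega_\eta$ in $\Theta+\cZ^\top\Omega_0\cZ$ adds a PSD matrix of trace $\eta\sum_\ell(\|\ro X_\ell\|_F^2+\|\ro S_\ell\|_F^2)$, whose mean is at most $C\eta n$. Nilpotency of $\cN$ and H\"older's inequality give $\E\Tr\Omega_\eta\le Cn$. So on average at most $C\sqrt\eta\,n$ eigenvalues of $\Omega_\eta$ exceed $\eta^{-1/2}$, and the rank bound in \eqref{eq:pert} removes them. On the remaining subspace, $\Omega_\eta(I+\eta\Omega_\eta)^{-1}$ lies between $\Omega_\eta/(1+\sqrt\eta)$ and $\Omega_\eta$. The claim follows from \eqref{eq:feta}.

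It is therefore enough to compare $\E f_\eta$ for a fixed $\eta>0$. Constants may now depend on $\eta$. We write $I_q$ for the projection on the $q$ coordinates.

\subsection{Replacing the backward noise}

For $\ell=1,\dots,L-1$ in this order, we replace the vectors $\zeta_j$ of layer $\ell$ in $\cG$ by fresh Gaussian vectors of covariance $\Upsilon_j\odot\ro\Pi_{\ell+1}$. Here $\Upsilon_j=\Cov(\sigma'(g)\mid\omega=\omega_j)$. Fix $\ell$, and drop the subscript $\ell+1$ from $\ro S,\ro B,\ro\Pi$.

Since the lower layers have been treated, $\tilde w_j$ enters $\cG$ only through $r_j=(\tilde w_j,\zeta_j)$ in the row block $\cG_j$. Conditionally on all other variables, the $r_j$ are independent centered Gaussians, both before and after the replacement. With $D_j=\diag e_j$, the two covariances differ by
\[Z_j=\begin{pmatrix}0&\ro SD_j\\D_j\ro S^\top&D_j\ro BD_j-\Upsilon_j\odot\ro\Pi\end{pmatrix}.\]

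The part of $\cH_\eta$ that depends on $r_j$ is a sum of boundedly many terms $n^{-1/2}(vr_j^\top P_1+P_1^\top r_jv^\top)$. Here $\|v\|\le C$, and $P_1$ is a coordinate map that does not depend on $j$. With $\cR=\cH_\eta^{-1}$, the second derivative of $nf_\eta$ in a direction $\cW$ is $2\Tr(\cR I_q\cR\cW\cR\cW)$. So $n^2\nabla^2_{r_j}f_\eta$ is a bounded linear combination of bounded matrices, each of which either has rank one or does not depend on $j$. By Gaussian interpolation, the replacement changes $\E f_\eta$ by at most
\begin{equation}\label{eq:interp}
Cn^{-2}\,\E\Big[\sum_j\|Z_j\|+\sup_{\|Y\|\le1}\sum_j|\Tr YZ_j|\Big].
\end{equation}
The entries of $e_j$ are bounded, so $\|Z_j\|=o(n)$. By Lemmas \ref{lem:series} and \ref{lem:split}, the matrix $H=n^{-1}\sum_je_je_j^\top$ also has norm $o(n)$. We split $Z_j$ into three parts and show that each contributes $o(n^2)$ to the expected supremum.

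\textbf{The off-diagonal blocks.} Let $y$ be the diagonal of $Y\ro S$. Then $\|y\|\le\|\ro S\|_F=O(\sqrt n)$, and
\[\sum_j|\Tr Y\ro SD_j|=\sum_j|\langle y,e_j\rangle|\le Cn\|\ro S\|_F\|H\|^{1/2}=o(n^2).\]

\textbf{The part $D_j(\ro B-\ro\Pi)D_j$.} Fix $T>0$. Write $\ro B-\ro\Pi=\Delta_1+\Delta_2$, where $\Delta_1$ keeps the entries of modulus at most $T/\sqrt n$. Then $\|Y\odot\Delta_1\|_F\le T$, so
\[\sum_j|e_j^\top(Y\odot\Delta_1)e_j|\le C\sqrt n\sum_j\|(Y\odot\Delta_1)e_j\|\le Cn^{3/2}T\|H\|^{1/2}=o(n^2).\]
The fourth moments of the entries give $\E\|\Delta_2\|_F^2\le Cn/T^2$. Since $|\Tr YD_j\Delta_2D_j|\le C\sqrt n\|\Delta_2\|_F$, the matrix $\Delta_2$ contributes at most $Cn^2/T$. Let $T\to\infty$ after $n$.

\textbf{The part $\Xi_j=\ro\Pi\odot(e_je_j^\top-\Upsilon_j)$.} Condition on $\ro X_{\ell-1}$, so that the $\Xi_j$ are i.i.d. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} give, for independent random signs $\epsilon_j$,
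\[
\E\sup_Y\sum_j|\Tr Y\Xi_j|\le d_\ell\sup_Y\E|\Tr Y\Xi_1|+4\,\E\Big\|\sum_j\epsilon_j\Xi_j\Big\|_* .
\]
As $\|\Xi_j\|_F\le C\|\ro\Pi\|_F$, the last term is at most $Cn\|\ro\Pi\|_F=o(n^2)$.

For the first term, condition also on $\omega_1$. Schur's bound gives $\|Y\odot\ro\Pi\|\le C$, so by Poincar\'e the variance of $\Tr Y\Xi_1$ is at most $Cn\|\ro K_{\ell-1}\|=o(n^2)$. Put
\begin{equation}\label{eq:delta}
\Delta=\ro K_{\ell-1}-\ro\Sigma_{\ell-1},\qquad\delta_{\alpha\beta}=|\Delta_{\alpha\alpha}|+|\Delta_{\alpha\beta}|+|\Delta_{\beta\beta}|=O(n^{-1/2}).
\end{equation}
By Gaussian interpolation, the entries of the conditional mean of $e_1e_1^\top-\Upsilon_1$ are at most $C\delta_{\alpha\beta}$ in modulus. So the conditional mean of $\Tr Y\Xi_1$ is at most $C\sqrt n\|\ro\Pi\odot\delta\|_F=o(n)$ in modulus. Both bounds are uniform in $Y$. Hence \eqref{eq:interp} tends to $0$.

\subsection{Replacing the forward noise}

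For $\ell=L,\dots,1$, and one neuron at a time, we now replace $\xi_j$ by a fresh $N(0,\Psi_\ell(\omega_j))$ vector. The final result is $\fL(X)$. We show that each step changes $\E f_\eta$ by $o(1/n)$, uniformly in $j$.

The block $\cG_j$ is linear in $r=(w_j,\tilde w_j,\xi_j)$, where $w_j$ is omitted if $\ell=1$. The backward noise and the higher layers have been replaced. So given the types and $\ro X_{\ell-1}$, the vector $r$ is independent of all other row blocks. Condition on all of these, and allow constants to grow polynomially in $\|\omega_j\|$.

Let $t_i$ be the row blocks of $(-\cZ,I-\cN)$, and set
\[\cR_-=\Big(\diag(\lambda I+\Theta,\cQ+\eta I)+\eta^{-1}\sum_{i\ne j}t_i^\top t_i\Big)^{-1}.\]
By the Woodbury identity,
\[nf_\eta=\Tr I_q\cR_--\Tr(\eta I+U_1)^{-1}U_2,\qquad U_1=t_j\cR_-t_j^\top,\quad U_2=t_j\cR_-I_q\cR_-t_j^\top .\]
These $2k\times2k$ matrices lie in the convex set $\{0\preceq U_2\preceq U_1/\eta\}$, on which the last trace has bounded gradient. Their entries are sums of constants, linear forms $n^{-1/2}\langle y,r\rangle$, and quadratic forms $n^{-1}r^\top Yr$, with $\|y\|,\|Y\|\le C$.

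Let $S=\diag(I,\Psi_\ell(\omega_j))$ be the covariance of $r$ after the replacement. We have $\|S\|=o(n)$. So it suffices to show that, both before and after the replacement,
\begin{equation}\label{eq:quad}
\Var(r^\top Yr)=o(n^2),\qquad\|\E rr^\top-S\|_*=o(n).
\end{equation}
Indeed, the linear forms then tend to $0$, and the quadratic forms are close to $n^{-1}\Tr YS$.

In both cases $\E\|r\|^2=O(n)$, and $r$ is a function of standard Gaussians with squared Lipschitz constant at most $C(1+\|\ro K_{\ell-1}\|+\|\ro\Pi_{\ell+1}\|+\|S\|)=o(n)$. So the variance bound follows from Poincar\'e.

The second moment equals $S$ after the replacement, and also before it if $\ell=1$. Let $\ell\ge2$. Each coordinate of $\xi_j^{\rm f}$ has the form $\varphi(\ro g_{j\alpha})$, where $\varphi$ and $\varphi'$ have mean zero under $N(0,\ro\Sigma_{\ell-1}[\alpha,\alpha])$. Integration by parts gives
\[\|\E[w_j\varphi(\ro g_{j\alpha})]\|=\ro K_{\ell-1}[\alpha,\alpha]^{1/2}\,|\E\varphi'(\ro g_{j\alpha})|\le C|\Delta_{\alpha\alpha}|.\]
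So the block $\E[w_j\xi_j^\top]$ has nuclear norm $O(\sqrt n)$.

For two such coordinates $\varphi_1(\ro g_{j\alpha})$ and $\varphi_2(\ro g_{j\beta})$, interpolate the covariance from $\ro\Sigma_{\ell-1}$ to $\ro K_{\ell-1}$. The derivative of $\E[\varphi_1\varphi_2]$ is
\[\tfrac12\Delta_{\alpha\alpha}\E[\varphi_1''\varphi_2]+\Delta_{\alpha\beta}\E[\varphi_1'\varphi_2']+\tfrac12\Delta_{\beta\beta}\E[\varphi_1\varphi_2''].\]
All three expectations vanish for independent arguments with the variances given by $\ro\Sigma_{\ell-1}$. Interpolating once more bounds them by $C(|\ro\Sigma_{\ell-1}[\alpha,\beta]|+\delta_{\alpha\beta})$. By \eqref{eq:delta},
\[\|\E\xi_j\xi_j^\top-\Psi_\ell(\omega_j)\|_F=O(1+n^{-1/2}\|\ro\Sigma_{\ell-1}\|_F)=o(\sqrt n).\]
This proves \eqref{eq:quad}, and with it Proposition \ref{prop:GE}. \qed

\section{Proofs of the main results}\label{app:proof}

Write $F_\sigma(X)=\E f(K)$, for either the original or the decoupled network. By Propositions \ref{prop:GI} and \ref{prop:GE},
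\begin{equation}\label{eq:equiv}
F_\sigma(X)-F(\fL(X))\to0\qquad\text{for smooth $\sigma$ and class-structured $X$.}
\end{equation}

\subsection{Proof of Proposition \ref{prop:unique} and Theorem \ref{thm:main}}

Fix $n$, and let $\fL$ be the model \eqref{eq:LX} with each sample in its own class. Lemmas \ref{lem:unique} and \ref{lem:limit} give a unique PSD solution. The mean eigenvalue distributions of $\fL^{(m)}$ have bounded first moments, and their Stieltjes transforms converge to $\tr G$. They therefore converge to a probability measure $\mu_n$. This proves Proposition \ref{prop:unique}.

The law of $K$ depends on the data only through $X^\top X$. Let $X^{(m)}$ be a set of $nm$ inputs with Gram matrix
\[\bar\Sigma_0\otimes\one\one^\top+\ro\Sigma_0\otimes I_m,\]
fed to a network of widths $md_\ell$. It satisfies Assumption \ref{ass} with the same $C_0$.

\textbf{Step 1: for fixed $n$, $F_\sigma(X^{(m)})\to\tr G$ as $m\to\infty$.} The sequence $X^{(m)}$ is class-structured with $n$ classes, and its linear model is $\fL^{(m)}$. So for the activation $\sigma_\nu$ the claim follows from \eqref{eq:equiv} and Lemma \ref{lem:limit}.

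Now let $\nu\to\infty$. By the first paragraph of the proof of Lemma \ref{lem:stab}, the matrices $\bar\Sigma_\ell,\ro\Sigma_\ell,\bar\Pi_\ell,\ro\Pi_\ell$ converge to those of $\sigma$. Realize the types as linear images of one standard Gaussian vector. Then $A_\ell$ and $\Phi_\ell$ converge pointwise, with polynomial domination. For $\bar\sigma''$ this uses $\bar\sigma''_\alpha=\E[\sigma'(g_\alpha)\ro g_\alpha\mid\omega]/\Var\ro g_\alpha$ and $\Var\ro g_\alpha>0$. By continuity of the solution, $G$ converges as well. Lemma \ref{lem:stab} now gives the claim for $\sigma$.

\textbf{Step 2: for any sequence $m=m_n$, $F_\sigma(X)-F_\sigma(X^{(m)})\to0$.} Fix $\eps>0$, and take $\delta$ and $\nu$ from Lemma \ref{lem:stab}. It is enough to show that every subsequence has a further subsequence along which the difference is eventually at most $C\eps$.

Let $\vartheta_1\ge\vartheta_2\ge\dots$ be the eigenvalues of $\bar\Sigma_0/n$. Pass to a subsequence on which each $\vartheta_i$ has a limit $\vartheta_i^\infty$. Choose $r_n\to\infty$ so slowly that $\sum_{i\le r_n}\vartheta_i\to\sum_i\vartheta^\infty_i\le C_0^2$. For a constant $r$, realize the inputs as orthogonal sums
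\[x_\alpha=u_\alpha\oplus u_\alpha'\oplus u_\alpha''\oplus v_\alpha .\]
The first three parts correspond to the eigenvalues of $\bar\Sigma_0$ with $i\le r$, $r<i\le r_n$ and $i>r_n$. The $v_\alpha$ have Gram matrix $\ro\Sigma_0$. We modify the inputs in three ways.
\begin{enumerate}[(i)]
\item Delete $u'_\alpha$. If $r$ is large, Markov's inequality shows that at most $\eps n/2$ samples move by more than $\delta/3$.
\item Round $u_\alpha$ to a fixed finite $\delta/3$-net of the ball of radius $C_0$ in $\R^r$.
\item Give $v_\alpha$ one new coordinate of its own, so that $\|u''_\alpha\|^2+\|v_\alpha\|^2$ is rounded up to the next positive multiple of $\delta^2/9$.
\end{enumerate}
The two rounded values define boundedly many classes. Pass to a subsequence on which the class frequencies converge. Replace the $o(n)$ samples in classes of vanishing frequency by members of a remaining class, with $u''_\alpha=0$ and with $v_\alpha$ in a new direction of its own.

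The Gram matrix of the $u''_\alpha$ has norm at most $C_0^2n/r_n=o(n)$. So the modified data $X'$ are class-structured, with $u''_\alpha\oplus v_\alpha$ as their second part. Their correlation matrix is $\rho=\rho_1+\rho_2$, where $\rho_1$ comes from the $u''_\alpha$, both terms are PSD, and $\rank\rho_1\le n^{o(1)}$.

The inputs of $X^{(m)}$ can be realized as $u_\alpha\oplus u'_\alpha\oplus u''_\alpha\oplus(v_\alpha\otimes e_i)$, with $e_1,\dots,e_m$ the standard basis of $\R^m$. Inserting the modified vectors gives class-structured data $X''$ with the same class parameters as $X'$. Their correlation matrix is $\rho''=\rho_1\otimes\one\one^\top+\rho_2\otimes I_m$. Put $H_p=\rho^{\odot p}-\rho_1^{\odot p}$, which is PSD by the Schur product theorem. Then
\[\rho^{\odot p}=H_p+\rho_1^{\odot p},\qquad(\rho'')^{\odot p}=H_p\otimes I_m+\rho_1^{\odot p}\otimes\one\one^\top,\qquad\rank\rho_1^{\odot p}\le(\rank\rho_1)^p=o(n).\]
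By \eqref{eq:equiv} and Lemma \ref{lem:compare},
\[F_{\sigma_\nu}(X')=F(\fL[H])+o(1)=F(\fL[H]^{(m)})+o(1)=F_{\sigma_\nu}(X'')+o(1).\]
Applying Lemma \ref{lem:stab} to $(X,X')$ and to $(X^{(m)},X'')$ completes Step 2.

\textbf{Step 3: conclusion.} By Step 1, choose $m_n$ with $|F_\sigma(X^{(m_n)})-\tr G|\le1/n$. Step 2 then gives $\E f(K)-\tr G\to0$. By \eqref{eq:conc}, Lemma \ref{lem:stab} and the Borel--Cantelli lemma, $f(K)-\tr G\to0$ almost surely for all rational $\lambda>0$.

Gaussian norm bounds give $\tr K\le\max_\alpha\|J_\alpha\|^2\le C$ almost surely for large $n$, so the measures $\hat\mu_K$ are tight. Along any subsequence on which they converge, $\mu_n$ has the same limiting Stieltjes transform and hence the same weak limit. So the L\'evy distance tends to $0$. \qed

\subsection{Proof of Theorem \ref{thm:scalar}}

(a) Rescale $\rho$ to have unit diagonal. This moves each input by $o(1)$ and preserves the hypotheses. The resulting data $X'$ are class-structured with one class, and $\ro\Sigma_0=(1-\theta)\rho$ has limit spectrum $\mu_0$. For $p\ge2$,
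\[\|\rho^{\odot p}-I\|_F^2\le\max_{\alpha\ne\beta}\rho_{\alpha\beta}^2\,\|\rho\|_F^2=o(n).\]
So Lemma \ref{lem:compare}(a) lets us replace $\fL(X')$ by $\fL^*=\fL[(\rho,I,I,\dots)]$.

The series for $\Phi_\ell$ and for $\ro\Pi_\ell\odot\ro\Sigma_{\ell-1}$ start at $p=2$. In $\fL^*$ they therefore become their single-sample values tensored with $I$. The matrix unknown in the system of $\fL^*$ is then $(\kappa I+M_0\ro\Sigma_0)^{-1}$. Thus this system is the one in the theorem, with $\hat\mu_{\ro\Sigma_0}$ in place of $\mu_0$ and $n/d_\ell$ in place of $\gamma_\ell$. By Lemmas \ref{lem:limit} and \ref{lem:compare}(b), its solution gives $F(\fL^*)$ up to $o(1)$.

The solutions are bounded as $n\to\infty$, and each limit point solves the stated system. That system has only one solution. Indeed, the proof of Lemma \ref{lem:unique} applies unchanged with the matrix $G$ replaced by the function $(\kappa+M_0x)^{-1}$ on the compact support of $\mu_0$. So $F(\fL^*)\to G$ for every non-constant Lipschitz activation.

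As in Step 1, the value of $G$ for $\sigma_\nu$ converges to its value for $\sigma$. Hence \eqref{eq:equiv} and Lemma \ref{lem:stab} give $F_\sigma(X)\to G$. The argument of Step 3 completes the proof.

(b) The Gaussian smoothing of a nonzero Lipschitz function is a nonzero continuous function. So $\bar\Sigma_{\ell-1}>0$ implies $\bar\Sigma_\ell>0$. If $\theta=0$, then $\bar\Sigma_1$ is the squared standard Gaussian mean of $\sigma$. Either hypothesis therefore gives $\bar\Sigma_{L-1}>0$.

By the proof of (a), the mean eigenvalue distribution of $\fL^*$ converges to $\mu$. In this model $K^\circ\succeq\tau_L\bar\Sigma_{L-1}\ro S_L^\top\ro S_L$. Given the types, $\ro S_L$ is a sum of two independent matrices, one of which has independent rows with laws $N(0,d_L^{-1}[\Phi_L(\omega_j)]_{22}I)$. Here
\[[\Phi_L(\omega)]_{22}=\bar b^2\,\Var\big(\sigma'(g)-\bar\sigma''\ro g\mid\bar g\big),\qquad\bar b\sim N(0,1).\]
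The variance is positive, since $\sigma'$ is bounded and not almost everywhere constant. So for each $T$ there is $\eps\in(0,1/8)$ such that, with high probability, at least $2r$ neurons have $[\Phi_L(\omega_j)]_{22}\ge T$, where $r=\lfloor\eps n\rfloor$.

Write $2r$ such rows of $\ro S_L$ as $Y+Z$, where $Z$ is the Gaussian part. Denote singular values by $s_1\ge s_2\ge\dots$. With high probability $s_{2r}(Z)\ge c\sqrt T$, where $c$ does not depend on $T$. The matrices $Y+Z$ and $Y-Z$ have the same law, and
\[s_{2r}(2Z)\le s_r(Y+Z)+s_r(Y-Z).\]
So for large $n$, with probability at least $1/3$, the matrix $K^\circ$ has at least $r$ eigenvalues in $[c'T,\infty)$. Hence $\mu([c'T,\infty))\ge\eps/3>0$ for every $T$. \qed

\section{Reduction to the result of Fan and Wang}\label{app:FW}

In Theorem \ref{thm:scalar}, take $\theta=0$ and all $\tau_\ell=1$. For $\xi\sim N(0,1)$, suppose $\E\sigma(\xi)=0$ and $\E\sigma(\xi)^2=1$. In the notation of \cite{FW}, let
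\[b_\sigma=\E\sigma'(\xi)\ne0,\quad a_\sigma=\E\sigma'(\xi)^2,\quad q_\ell=b_\sigma^{2(L-\ell)},\quad r_+=\sum_{\ell=0}^{L-1}(a_\sigma^{L-\ell}-q_\ell).\]
Then $\bar\Sigma_\ell=0$, $\ro\Sigma_\ell=1$, $\bar\Pi_{\ell+1}=q_\ell$ and $\ro\Pi_{\ell+1}=a_\sigma^{L-\ell}-q_\ell$. By induction every $N_\ell$ is zero. Put
\[v_\ell=[V_\ell]_{11}=(1-b_\sigma^2)G+b_\sigma^2\Gamma_{\ell-1},\qquad s_\ell=\frac1{M_\ell}+\gamma_\ell v_\ell .\]
Then $\hat Q_\ell=\diag(1/s_\ell,0)$, and the equations that determine $G$ become
\[M_L=1,\qquad M_{\ell-1}=q_{\ell-1}+\frac{b_\sigma^2}{s_\ell},\qquad\Gamma_\ell=\frac{v_\ell}{M_\ell s_\ell},\qquad\kappa=\lambda+r_++\sum_{\ell=1}^L\frac{1-b_\sigma^2}{s_\ell}.\]
These are the recursions for $s_\ell$ and $t_\ell$ in \cite[Section 3.3]{FW}, written out at the spectral argument $-\lambda$, with $M_\ell$ as the last coordinate of the vector $\mathbf z$ at level $\ell$. In particular, their formula holds without twice differentiability of $\sigma$, and with $o(1)$ in place of $o(n^{-1/4})$ in the orthogonality condition.

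\end{document}
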